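# Sharp Asymptotic Performance-Complexity Tradeoffs for Greedy Maximization with Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to accelerate greedy selection of $k$ out of $m$ elements is to search only a random sample of $r_i$ elements in iteration $i$. We study how well this method can perform on monotone objectives with submodularity ratio at least $\gamma$, for sample sizes fixed in advance and in the limit $k\to\infty$, $m/k\to\infty$. We construct instances that bound the expected approximation factor of every schedule, and prove that they are the worst instances for a broad class of schedules. This gives the exact factor of Stochastic-Greedy, $r_i=\frac mk\log\frac1\epsilon$, for every $\epsilon\in(0,1)$. Its loss relative to the greedy factor $1-e^{-\gamma}$ is of order $\epsilon^2$, whereas the known bound is of order $\epsilon$. Progressive Stochastic Greedy has no loss when $\epsilon\le1/e$. We then characterize the best factor attainable with $Bm$ samples in total: among all schedules when $B\le3/2$, and among schedules with $r_i\ge m/k$ for every $B\ge1$. For $B\le1.25$ the optimal schedule is explicit. Finally, the least budget with which any schedule reaches $1-e^{-\gamma}$ lies between $1.56m$ and $1.86m$.

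**Index Terms:** weak submodular optimization, greedy algorithms, random sampling, lower bounds, optimal control.

## I. Introduction

We consider the maximization of a monotone weak submodular function over subsets of size $k$ of a ground set of size $m$. If the submodularity ratio is at least $\gamma$, Greedy achieves the factor $1-e^{-\gamma}$ with $O(mk)$ function evaluations [2], [3]. Stochastic-Greedy [4]–[6] searches only $\frac mk\log\frac1\epsilon$ random elements per iteration. Its analysis gives the expected factor $1-e^{-\gamma(1-\epsilon)}$, usually quoted in the weaker form $1-e^{-\gamma}-\epsilon$.

Hashemi, Vikalo, and de Veciana [1] let the sample size $r_i$ vary and studied the resulting tradeoff between performance and complexity. Their Progressive Stochastic Greedy (PSG) uses $r_i=\frac m{k-i}\log\frac1\epsilon$ and has a better guarantee than the fixed sample size. Neither guarantee comes with a matching example. It is therefore unclear how much of the improvement belongs to the schedule, how much to the analysis, and how much a different schedule could add. We address these questions for schedules fixed in advance, in the limit $k\to\infty$, $m/k\to\infty$.

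Our first result, Theorem 1, bounds the factor of every schedule by $1-e^{-\gamma W}$, where $W$ is computed from the schedule through a scalar differential equation. The hard instances first draw the algorithm to abundant decoys. The decoys then lose their value, and the algorithm has little time left to find the rare optimal elements.

Next, Theorem 2 shows that this bound is attained by all schedules that grow slowly enough. In particular, the exact limiting factor of Stochastic-Greedy, given in Corollary 2.1 for every $\epsilon$, has the expansion
$$1-e^{-\gamma}-\tfrac{\gamma}{2}e^{-\gamma}\epsilon^2+O\big(\epsilon^3\log\tfrac1\epsilon\big).$$
The limiting factor of PSG is exactly $1-e^{-\gamma}$ for every $\epsilon\le1/e$.

Finally, we optimize the schedule under a budget $\sum_i r_i\le Bm$. Theorem 3 identifies the optimal factor among all schedules for $B\le3/2$, and among schedules with $r_i\ge m/k$ for all $B\ge1$. One schedule is optimal for all $\gamma$ simultaneously. No schedule reaches $1-e^{-\gamma}$ with $1.56m$ samples, while an increasing one does so with $1.86m$. A fixed sample size does not reach it for any finite $B$.

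### A. Related Work

Stochastic-Greedy is due to Mirzasoleiman et al. [4] and to Buchbinder, Feldman, and Schwartz [5]. Khanna et al. [6] extended it to weak submodular objectives, and Hassidim and Singer [7] proved high-probability guarantees. To our knowledge, its worst-case factor had not been determined even for submodular objectives.

Known lower bounds for arbitrary algorithms operate at a coarser scale. Polynomially many queries cannot beat $1-e^{-\gamma}$ by a constant [8], and a constant factor requires $\tilde\Omega(m)$ queries [9]. Our lower bounds concern only greedy selection with random sampling, but they resolve the constants.

The closest exact analysis is that of Chen et al. [10], who compute selection probabilities for a fixed sample size in orthogonal regression, where the objective is modular. Summing their logistic weights gives the expression in the first case of Corollary 2.1 for one modular instance. We prove that this value is the worst case precisely when $\epsilon\ge\epsilon_0\approx0.273$, and find the worst case for smaller $\epsilon$.

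Keeping track of how many optimal elements have been selected is an idea from the curvature analyses in [11], [12]. Our decoys adapt the classical tight example for Greedy [2]. The passage to a differential equation is a standard fluid-limit argument [13].

### B. Organization

Section II sets up the problem. Section III constructs the hard instances, and Section IV proves the matching guarantees. Section V optimizes the schedule, and Section VI concludes. Two auxiliary lemmas are in the appendices.

## II. Background

### A. Notation

Logarithms are natural, and $p(z)=1-e^{-z}$. The ground set is $\mathcal X$, with $|\mathcal X|=m$, and $f_j(\mathcal S)=f(\mathcal S\cup\{j\})-f(\mathcal S)$. Unless stated otherwise, limits and $o(1)$ terms refer to $k\to\infty$ and $m/k\to\infty$, with $\gamma\in(0,1]$ fixed.

### B. Weak Submodularity

**Definition 1** ([3]). The class $\mathcal F_\gamma$ consists of the monotone functions $f$ with $f(\emptyset)=0$ such that, for all $\mathcal S,\mathcal T\subseteq\mathcal X$,
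$$\sum_{j\in\mathcal T\setminus\mathcal S}f_j(\mathcal S)\ge\gamma\big(f(\mathcal S\cup\mathcal T)-f(\mathcal S)\big).\tag{1}$$

Thus $\mathcal F_1$ is the class of normalized monotone submodular functions. We write $\mathcal S^\star$ for a maximizer of $f$ among sets of size $k$.

The multiplicative condition of [1] is $f_j(\mathcal T)\le cf_j(\mathcal S)$ for $\mathcal S\subseteq\mathcal T$. By telescoping, it implies (1) with $\gamma=1/c$, so all our guarantees apply under that condition. Our tightness statements are for $\mathcal F_\gamma$. The two classes coincide when $c=\gamma=1$.

### C. Greedy with Random Sampling

A *schedule* is a vector $\mathbf r=(r_0,\dots,r_{k-1})$ of positive integers. The following is Algorithm 2 of [1].

> **Algorithm 1.** Set $\mathcal S^{(0)}=\emptyset$. For $i=0,\dots,k-1$, draw a fresh uniform sample $\mathcal R$ of $r_i$ elements, and obtain $\mathcal S^{(i+1)}$ by adding an element $j\in\mathcal R$ that maximizes $f_j(\mathcal S^{(i)})$.

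Sampling may be with or without replacement, from $\mathcal X$ or from $\mathcal X\setminus\mathcal S^{(i)}$. If $r_i$ is at least the size of that set, the whole set is searched. Ties are broken by any rule. The approximation factor is
$$\rho_\gamma(\mathbf r)=\inf_{f\in\mathcal F_\gamma,\ f\not\equiv0}\ \mathbb E[f(\mathcal S^{(k)})]/f(\mathcal S^\star).$$

We use two properties of a sample of size $r$. Conditioning on missing a set $\mathcal D$ only shrinks the population. Hence, for $\mathcal A$ disjoint from $\mathcal D\cup\mathcal S^{(i)}$,
$$\Pr(\mathcal R\cap\mathcal A\ne\emptyset,\ \mathcal R\cap\mathcal D=\emptyset)\ge p(r|\mathcal A|/m)\Pr(\mathcal R\cap\mathcal D=\emptyset).\tag{2}$$
If $|\mathcal A|\le k$ and $r\le m/\sqrt k$, the sample misses $\mathcal A$ with probability at least $\exp(-r|\mathcal A|/(m-r-2k))$. Hence, uniformly in this range,
$$\Pr(\mathcal R\cap\mathcal A\ne\emptyset)\le p(r|\mathcal A|/m)+o(1).\tag{3}$$

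### D. Sampling Profiles

A *profile* is a measurable function $\lambda:[0,1)\to[0,\infty)$. A schedule has the profile $\lambda_{\mathbf r}(t)=kr_{\lfloor kt\rfloor}/m$, whose integral is $\sum_ir_i/m$. Conversely, a positive continuous profile *generates* the schedule $r_i=\lceil\frac mk\lambda(i/k)\rceil$. With $\ell=\log\frac1\epsilon$, Stochastic-Greedy is generated by $\lambda\equiv\ell$ and PSG by $\lambda(t)=\ell/(1-t)$.

**Definition 2.** For $\tau\in[0,1]$, let $u_\tau$ be the solution on $[\tau,1]$ of
$$\dot u=-p(\lambda(t)u),\qquad u(\tau)=1,\tag{4}$$
and define
$$J(\tau)=\tau-\log u_\tau(1),\qquad W(\lambda)=\min_{0\le\tau\le1}J(\tau).\tag{5}$$

Here $u_\tau(t)$ represents the fraction of optimal elements still missing at iteration $kt$ if the algorithm starts collecting them at iteration $k\tau$. The solution is unique because the right side of (4) is nonincreasing in $u$.

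We have $u_\tau(t)\ge1-t$ and $u_\tau(t)\ge u_0(1)=\int_0^1e^{-\lambda u_0}dt>0$. Also, $W\le J(1)=1$. By Lemma 4 in Appendix A, $u_\tau(1)$ is nonincreasing in $\lambda$, and
$$\big|e^{-W(\lambda)}-e^{-W(\mu)}\big|\le\int_0^1\min\{1,|\lambda-\mu|\}\,dt.\tag{6}$$

To connect (4) to Algorithm 1, fix a set $\mathcal O$ of size $k$. Let $n_i=|\mathcal O\setminus\mathcal S^{(i)}|$, and let $\pi_i$ be the probability, given the past, that $n_{i+1}=n_i-1$. Put $v(t)=n_{\lfloor kt\rfloor}/k$ and $\pi(t)=\pi_{\lfloor kt\rfloor}$. The sequence $n_i+\sum_{j<i}\pi_j$ is a martingale whose increments have variance at most $1/4$. By Doob's inequality, with probability at least $1-k^{-1/3}$,
$$\sup_{0\le t\le1}\Big|v(t)-1+\int_0^t\pi\Big|\le2k^{-1/3}.\tag{7}$$

## III. Analysis of Worst-Case Instances

We begin with a bound that applies to every schedule.

**Theorem 1.** *Uniformly over all schedules,*
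$$\rho_\gamma(\mathbf r)\le1-e^{-\gamma W(\lambda_{\mathbf r})}+o(1).$$

*Proof.* Let $\tau$ attain the minimum in (5) for $\lambda=\lambda_{\mathbf r}$. Fix $\eta\in(0,1/2)$ and a set $\mathcal O$ of size $k$, and call the other elements *decoys*. With $N=\lfloor k\tau\rfloor$ and $\nu=\gamma/((1-\eta)k)$, define
$$f(\mathcal S)=1-A(|\mathcal O\setminus\mathcal S|)\,(1-\nu)^{\min\{|\mathcal S\setminus\mathcal O|,N\}},\qquad A(n)=\prod_{l=n+1}^k\Big(1-\frac\gamma l\Big).\tag{8}$$
This function is monotone and $f(\emptyset)=0$. Moreover, $f(\mathcal O)\ge1-k^{-\gamma}$, and $A(n)\ge(n/k)^\gamma$ because $1-\gamma/l\ge(1-1/l)^\gamma$.

We first check (1). Let $g=1-f(\mathcal S)$ and $n=|\mathcal O\setminus\mathcal S|$. Each element of $\mathcal O\setminus\mathcal S$ has gain $g\gamma/n$. Each unselected decoy has gain $g\nu'$, where $\nu'=\nu$ if $|\mathcal S\setminus\mathcal O|<N$ and $\nu'=0$ otherwise. Since $A(n-x)\ge(1-x/n)A(n)$, adding $x$ elements of $\mathcal O$ and $y$ decoys gains at most $g(x/n+y\nu')$, the first term being absent if $n=0$. Thus $f\in\mathcal F_\gamma$.

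Consider the iterations $i<N$. While $n_i>(1-\eta)k$, an unselected decoy is strictly better than every element of $\mathcal O$. A sample contains no unselected decoy with probability at most $2k/m$. By Markov's inequality, with probability $1-o(1)$ this happens fewer than $\eta k$ times, and then $n_N>(1-\eta)k$.

For $t\ge\tau$, put $\bar v(t)=1-\int_\tau^t\pi$. By (7), with probability $1-o(1)$ we have $|v-\bar v|\le\eta+o(1)$. An element of $\mathcal O$ can be selected only if it is sampled. So whenever $v(t)\le u_\tau(t)$,
$$\pi(t)\le p(\lambda(t)u_\tau(t))+e^{-\sqrt k(1-t)}+o(1).$$
This follows from (3) if $\lambda(t)\le\sqrt k$, and from $u_\tau(t)\ge1-t$ otherwise. Lemma 4 now gives $n_k/k\ge u_\tau(1)-2\eta-o(1)$. Therefore
$$\mathbb E[f(\mathcal S^{(k)})]\le1-\max\{u_\tau(1)-2\eta,0\}^\gamma e^{-\gamma\tau/(1-\eta)}+o(1).$$
The error terms do not depend on $\mathbf r$. Letting $\eta\to0$ completes the proof. ∎

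For $\gamma=1$, the choice $\tau=0$ gives a modular function and $\tau=1$ gives a tight example for Greedy. As we will see, the worst choice can lie strictly between them.

## IV. Analysis of Approximation Factor

The usual analysis allows two losses in each iteration: the sample may contain nothing useful, and the selected element may be a decoy. These losses compete. Decoys that are common enough to displace optimal elements also make an unproductive sample less likely. We now quantify this.

### A. Reduction to a Control Problem

For $\lambda,u>0$ and $\theta\in[0,1]$, define
$$C(\lambda,u,\theta)=(1-\theta)\min\Big\{\lambda,\frac1u\Big\}+\theta\,\frac{p(\lambda u)}u.\tag{9}$$
This function is nonincreasing in $u$, and affine and nonincreasing in $\theta$.

**Lemma 1.** *Let $f\in\mathcal F_\gamma$ and $\mathcal O=\mathcal S^\star$, and condition on the past before iteration $i$. Let $0<\lambda\le kr_i/m$, $u=n_i/k$, and $\theta=\min\{1,\pi_i/p(\lambda u)\}$. The expected gain of the iteration is at least*
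$$\frac\gamma k\,C(\lambda,u,\theta)\,\big(f(\mathcal S^\star)-f(\mathcal S^{(i)})\big).$$

*Proof.* Let $G$ be the gain, and abbreviate $C(\theta)=C(\lambda,u,\theta)$. For $w>0$, split the elements with marginal gain at least $w$ into the set $\mathcal A$ of those in $\mathcal S^\star$ and the set $\mathcal D$ of the others. Put $x=|\mathcal A|/k\le u$ and $\delta=\Pr(\mathcal R\cap\mathcal D=\emptyset)$.

If the sample meets $\mathcal A$ and misses $\mathcal D$, an element of $\mathcal A$ is selected. Hence (2) gives
$$\Pr(G\ge w)\ge1-\delta+\delta p(\lambda x),\qquad \theta\ge\delta\theta_x,\quad\text{where }\theta_x=\frac{p(\lambda x)}{p(\lambda u)}.$$
Suppose $x>0$. Clearly $xC(0)\le1$. Since $1/p(z)-1/z$ is nondecreasing (Lemma 5),
$$xC(\theta_x)\le x\,p(\lambda x)\Big[\frac\lambda{p(\lambda x)}-\frac\lambda{p(\lambda u)}+\frac1u\Big]\le p(\lambda x).$$
It follows that
$$xC(\theta)\le(1-\delta)xC(0)+\delta xC(\theta_x)\le\Pr(G\ge w).$$
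The conclusion also holds when $x=0$. Integrating over $w$ gives $\mathbb E[G]\ge\frac1kC(\theta)\sum_{j\in\mathcal S^\star}f_j(\mathcal S^{(i)})$. The claim follows from (1) and monotonicity. ∎

Lemma 1 leads to the deterministic problem
$$V(\lambda)=\inf_\theta\int_0^1C(\lambda(t),u(t),\theta(t))\,dt,\qquad\dot u=-\theta\,p(\lambda u),\quad u(0)=1,\tag{10}$$
where $\theta$ ranges over measurable functions with values in $[0,1]$.

**Proposition 1.** *The schedules generated by a positive continuous profile $\lambda$ satisfy $\rho_\gamma(\mathbf r)\ge1-e^{-\gamma V(\lambda)}-o(1)$.*

*Proof.* Apply Lemma 1 with $\lambda(i/k)$, and denote the resulting quantities by $\theta_i$ and $C_i$. They are determined before iteration $i$. With $g_i=f(\mathcal S^\star)-f(\mathcal S^{(i)})\in[0,g_0]$, the sequence $g_i\exp(\frac\gamma k\sum_{j<i}C_j)$ is therefore a supermartingale.

For each realization, let $u$ solve the equation in (10) with $\theta(t)=\theta_{\lfloor kt\rfloor}$. Put $\xi(t)=\min\{1,|\lambda(t)-\lambda(\lfloor kt\rfloor/k)|\}$, so that $\int\xi=o(1)$. Whenever $v\ge u$, we have $\pi\ge\theta p(\lambda u)-\xi$. On the event (7), Lemma 4 thus gives $v\le u+o(1)$.

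Now $u\ge u_0(1)>0$, and $C$ is bounded and Lipschitz when its second argument is at least $u_0(1)$. Since $C$ is nonincreasing in that argument, $\frac1k\sum_iC_i\ge V(\lambda)-o(1)$ on the event (7). Hence
$$\mathbb E[g_k]\le g_0\big(e^{-\gamma V(\lambda)+o(1)}+k^{-1/3}\big),$$
uniformly in $f$. ∎

### B. Solving the Control Problem

The instance (8) corresponds to a control that switches once from $\theta=0$ to $\theta=1$. We give a condition under which no other control does better.

Let $\lambda$ be nondecreasing, and let $\Omega=\{(t,x):u_0(t)\le x\le1\}$. Denote by $\phi(t,x)$ the value at time $1$ of the solution of $\dot u=-p(\lambda u)$ through $(t,x)$. Near $\Omega$, the function $p(\lambda x)$ has bounded first and second derivatives in $x$, uniformly in $\lambda$. Thus
$$\phi_x=\exp\Big(-\int_t^1\lambda e^{-\lambda u}\Big),\qquad\phi_t=p(\lambda x)\phi_x,$$
with one-sided time derivatives at jumps of $\lambda$. Set $D=\phi/\phi_x$. Then
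$$D(1,x)=x,\qquad\frac d{dt}\log D(t,u_\tau(t))=-\lambda e^{-\lambda u_\tau},\qquad J'(\tau)=1-\frac{p(\lambda(\tau))}{D(\tau,1)}.\tag{11}$$
The derivative $\phi_x$ is nondecreasing in $x$, so $\phi(t,1)\le\phi(t,x)+(1-x)\phi_x(t,1)$. Dividing by $\phi_x(t,1)$ gives
$$D(t,1)\le D(t,x)+1-x.\tag{12}$$
Finally, define $\tilde J$, and $\kappa$ wherever $\lambda>0$, by
$$\tilde J(\tau)=\int_0^\tau\min\{1,\lambda\}-\log u_\tau(1),\qquad\kappa(t,x)=\min\Big\{\lambda,\frac1x\Big\}\frac{D(t,x)}{p(\lambda x)}.\tag{13}$$
We have $\tilde J'(\tau)=(\kappa(\tau,1)-1)\frac d{d\tau}\log u_\tau(1)$, and $\tilde J=J$ if $\lambda\ge1$.

**Lemma 2.** *Let $\lambda$ be positive, continuous, and nondecreasing, and let $\mathcal Z$ be the set of minimizers of $\tilde J$. Suppose that on $(0,1)\setminus\mathcal Z$ the profile is locally Lipschitz with $\dot\lambda\le\lambda^2$. Then $V(\lambda)\ge\min\tilde J$.*

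*Proof.* Call a point $(b,x)\in\Omega$ with $b<1$ *marked* if $b\in\mathcal Z$ and $\lambda(b)x\ge1$.

First, we show that $\kappa\ge1$ at marked points. Every $b\in\mathcal Z$ with $b<1$ has $\tilde J'(b)\ge0$, so $\kappa(b,1)\ge1$. At a marked point $\lambda(b)\ge1$, and this inequality reads $D(b,1)\ge1-e^{-\lambda}$. The function $w\mapsto we^{-\lambda w}$ is nonincreasing on $[x,1]$, so (12) gives
$$D(b,x)\ge x-e^{-\lambda}\ge x\,p(\lambda x).$$
This is the inequality $\kappa(b,x)\ge1$.

Second, we show that $\kappa$ is nondecreasing along any open segment of a curve $u=u_\tau$ that has no marked point. With $z=\lambda u$, equations (4) and (11) give the Stieltjes differentials
$$d\log\frac{\lambda D}{p(z)}=\Big(1-\frac z{e^z-1}\Big)\frac{d\lambda}\lambda,\qquad d\log\frac D{u\,p(z)}=\frac{p(z)}u\,dt-\frac{u\,d\lambda}{e^z-1}.$$
The first is always nonnegative. The second is nonnegative off $\mathcal Z$, because $\dot\lambda\le\lambda^2$ and $p(z)(e^z-1)\ge z^2$. The function $\kappa$ is the smaller of the two ratios, and it equals the first when $z<1$. An unmarked point has a neighborhood in which either $z<1$ or $t\notin\mathcal Z$. This proves the monotonicity.

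Now fix a control $\theta$ with path $u$, and put $y(t)=\log\phi(t,u(t))$. Then $\dot y=(1-\theta)p(\lambda u)/D\ge0$ and $C=\kappa\dot y-\dot u/u$. Since $y(1)=\log u(1)$ and $y(0)=-\tilde J(0)$,
$$\int_0^1C\,dt=\tilde J(0)+\int_0^1\big(\kappa(t,u(t))-1\big)\dot y\,dt.\tag{14}$$
The curves $u_\tau$ partition $\Omega$. Hence $u(t)=u_{\sigma(t)}(t)$ for a continuous nondecreasing function $\sigma$ with $\sigma(0)=0$, and
$$\frac d{dt}\tilde J(\sigma(t))=\big(\kappa(\sigma(t),1)-1\big)\dot y.$$

Call a time $t<1$ *safe* if the curve $u_{\sigma(t)}$ has a marked point during $[\sigma(t),t]$. By the two preceding observations, $\kappa(t,u(t))\ge1$ at safe times, and $\kappa(t,u(t))\ge\kappa(\sigma(t),1)$ at all other times. In particular, the last integrand in (14) is nonnegative whenever $\sigma(t)\in\mathcal Z$.

It remains to consider a component $I$ of $\{t<1:\sigma(t)\notin\mathcal Z\}$. Suppose $t\in I$ is safe because of a marked point at time $b$, and let $t'>t$ lie in $I$. Then $\sigma(t')<b$, since $\sigma$ does not cross $\mathcal Z$ on $I$. Also $u_{\sigma(t')}(b)\ge u_{\sigma(t)}(b)$, so $t'$ is safe.

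The unsafe times of $I$ therefore form an initial segment, with endpoints $t_1\le t_2$, say. The contribution of $I$ to the integral in (14) is at least $\tilde J(\sigma(t_2))-\tilde J(\sigma(t_1))$. If $0\notin I$, then $\sigma(t_1)\in\mathcal Z$ and this is nonnegative. If $0\in I$, it is at least $\min\tilde J-\tilde J(0)$. If no component contains $0$, then $\tilde J(0)=\min\tilde J$. Summing the contributions proves the lemma. ∎

We also need an estimate for profiles that start below $1$. Along $u_\tau$, equation (11) gives $\frac d{dt}\log(D/u)=\lambda\psi(\lambda u)$, where $\psi(z)=p(z)/z-e^{-z}<0.3$ by Lemma 5. Hence $-\log D(t,1)\le0.3\int_t^1\lambda$, and
$$\log\kappa(t,1)\ge h(t):=\log\frac{\min\{1,\lambda(t)\}}{p(\lambda(t))}-0.3\int_t^1\lambda.\tag{15}$$
The function $h$ is nondecreasing on any interval where $\lambda$ is locally Lipschitz with $0\le\dot\lambda\le\lambda^2/2$. This is clear where $\lambda\le1$. Where $\lambda>1$, it follows from $\dot h\ge\lambda\big(0.3-\frac{\lambda}{2(e^\lambda-1)}\big)>0$.

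**Theorem 2.** *Let $\lambda$ be a continuous nondecreasing profile, locally Lipschitz on $(0,1)$. Suppose that either*

1. *$\lambda(0)\ge1$ and $\dot\lambda\le\lambda^2$, or*
2. *$0<\lambda(0)\le1$ and $\dot\lambda\le\lambda^2/2$.*

*Then the schedules generated by $\lambda$ satisfy $\rho_\gamma(\mathbf r)\to1-e^{-\gamma W(\lambda)}$. In the second case, $W(\lambda)=J(0)$.*

*Proof.* The upper bound follows from Theorem 1 and (6). By Proposition 1, it remains to show that $V\ge W$. In the first case this is Lemma 2.

In the second case, let $\zeta=\lambda(0)$. Then $\lambda(t)\le\zeta/(1-\zeta t/2)$, so
$$\int_0^1\lambda\le-2\log(1-\zeta/2)\le1.39\,\zeta.$$
Lemma 5 gives $h(0)\ge(0.458-0.417)\zeta>0$. Thus $h>0$ throughout, and $\tilde J$ is increasing by (15). Since $J\ge\tilde J$ and $J(0)=\tilde J(0)$, Lemma 2 yields $V\ge J(0)=W$. ∎

### C. Fixed and Progressively Increasing Sample Sizes

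**Corollary 2.1.** *Fix $\epsilon\in(0,1)$ and let $\ell=\log\frac1\epsilon$. Let $\epsilon_0\approx0.273$ be the root of $(1-\epsilon)\log\frac1\epsilon=(2-\epsilon)\log(2-\epsilon)$ in $(0,1)$. The approximation factor of Stochastic-Greedy converges to $1-e^{-\gamma W}$, where*
$$W=\begin{cases}\log\dfrac{\ell}{\log(2-\epsilon)},&\epsilon\ge\epsilon_0,\\[3mm]\omega-\log\omega+\dfrac1\ell\log\dfrac\omega{1-\epsilon},&\epsilon<\epsilon_0,\end{cases}\tag{16}$$
*and $\omega$ is the positive root of $\omega=1-\epsilon^\omega$. As $\epsilon\to0$, we have $W=1-\epsilon^2/2+O(\epsilon^3\ell)$.*

*Proof.* Theorem 2 applies to $\lambda\equiv\ell$. Solving (4) shows that $x=u_\tau(1)$ satisfies
$$e^{\ell x}-1=(1-\epsilon)e^{\ell\tau}.$$
Hence $J'(\tau)=1-p(\ell x)/x$, which increases with $\tau$.

At $\tau=0$ we have $x=\log(2-\epsilon)/\ell$ and $p(\ell x)=(1-\epsilon)/(2-\epsilon)$. So, with $y=1-\epsilon$, the minimum is at $0$ exactly when
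$$-\log(1-y)-(1+1/y)\log(1+y)\le0.$$
The left side increases from $-1$ to $\infty$, since its derivative is $\frac1{1-y}-\frac{y-\log(1+y)}{y^2}\ge\frac12$. This gives the threshold $\epsilon_0$ and the first case.

Otherwise the minimum is interior, because $J'(1)=\epsilon>0$. It occurs at $x=\omega$, where $\tau=\omega+\frac1\ell\log\frac\omega{1-\epsilon}$. This gives the second case.

For the expansion, $d=1-\omega$ is the smaller root of $d=\epsilon e^{\ell d}$, so $d=\epsilon+\ell\epsilon^2+O(\ell^2\epsilon^3)$. Therefore $\omega-\log\omega=1+\epsilon^2/2+O(\ell\epsilon^3)$, while the last term in (16) is $-\epsilon^2+O(\ell\epsilon^3)$. ∎

Thus, for a limiting loss $\delta\to0$, a fixed sample size needs $(\frac12+o(1))\,m\log\frac1\delta$ samples. The usual prescription can be halved, and it cannot be reduced further. Table I compares the exact factor with the earlier guarantees.

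**Table I.** Limiting factor of Stochastic-Greedy for submodular objectives. The factor of Greedy is $0.632$.

| $\epsilon$ | $1-1/e-\epsilon$ | $1-e^{-(1-\epsilon)}$ | Exact |
|---|---|---|---|
| $0.5$ | 0.132 | 0.393 | 0.415 |
| $1/e$ | 0.264 | 0.469 | 0.510 |
| $0.2$ | 0.432 | 0.551 | 0.613 |
| $0.1$ | 0.532 | 0.593 | 0.629 |

**Corollary 2.2.** *For each fixed $\epsilon\in(0,1/e]$, the approximation factor of PSG converges to $1-e^{-\gamma}$.*

*Proof.* Put $s=1-t$. The profile $\lambda=\ell/s$ has $\lambda(0)\ge1$ and $\dot\lambda=\lambda^2/\ell\le\lambda^2$, so Theorem 2 applies. Since $p(z)\ge z/(1+z)$, we have $p(\lambda u)\ge u/(u+s)$. Along $u=u_\tau$,
$$\frac d{dt}\Big(\log u-\frac su\Big)=\frac1u\Big(1-p(\lambda u)\frac{u+s}u\Big)\le0.$$
Hence $\log u_\tau(1)\le\tau-1$ for all $\tau$, and $W=1$. ∎

For comparison, the expected guarantee of [1] tends to $1-\exp\big(-\gamma\int_0^1(1-\epsilon^{1/s})ds\big)$. At $\gamma=1$ and $\epsilon=1/e$ this is $0.573$, while the true factor is $0.632$.

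## V. Optimal Sampling Schedules

A sequence of schedules has *budget* $B$ if $\sum_ir_i\le(B+o(1))m$. We treat unrestricted schedules ($a=0$) and schedules with $r_i\ge m/k$ ($a=1$) together. For $B>0$ with $B\ge a$, define
$$W_a(B)=\sup\Big\{W(\lambda):\ \lambda\ge a,\ \int_0^1\lambda\le B\Big\}.\tag{17}$$

### A. The Optimal Tradeoff

A maximizer of (17) is not known to satisfy the hypotheses of Theorem 2. However, optimality forces it to grow slowly exactly where Lemma 2 requires this.

**Lemma 3.** *The supremum in (17) is attained by a continuous nondecreasing profile. At times in $(0,1)$ that do not minimize $J$, this profile is locally Lipschitz with $\dot\lambda\le\lambda^2/2$.*

*Proof.* We first show that sorting a profile in increasing order does not decrease $W$. Consider a positive step profile on a uniform grid, and two adjacent cells with values $\mu<\mu'$ in some order. In the coordinate $X=\int_u^1dw/p(\mu w)$, the flow (4) for $\mu$ is a translation. The flow for $\mu'$ has speed $p(\mu'u)/p(\mu u)$. This speed increases with $X$, because $zp'(z)/p(z)=z/(e^z-1)$ is decreasing. Hence using $\mu$ before $\mu'$ gives the smaller final value of $u$.

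Consequently, for a grid point $\tau$, sorting the cells after $\tau$ does not increase $u_\tau(1)$. On $[\tau,1)$, the fully sorted profile dominates this sorted suffix. Thus sorting does not decrease $J(\tau)$, and refining the grid extends this to all $\tau$. General integrable profiles follow from (6), since monotone rearrangement is a contraction in $L^1$.

Nondecreasing feasible profiles satisfy $\lambda(t)\le B/(1-t)$. By Helly's selection theorem, Fatou's lemma, and (6), there is a nondecreasing maximizer whose integral is least among all maximizers. Take it to be right-continuous.

Let $[t_1,t_2]\subset(0,1)$ contain no minimizer of $J$, and suppose $\lambda(t_1)<\lambda(t_2)$. Along $u=u_\tau$, put $K_\tau=ue^{-\lambda u}/D$. Adding $c\eta$ to $\lambda$ on $[t,t+\eta]$ changes $u_\tau(t+\eta)$ by $-c\eta^2ue^{-\lambda u}+o(\eta^2)$ as $\eta\to0$. It therefore changes $J(\tau)$ by $c\eta^2K_\tau(t)+o(\eta^2)$, uniformly over $\tau\le t$.

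Suppose that $K_\tau(t_1)>K_\tau(t_2)$ for every $\tau\in[0,t_1]$. By compactness, $K_\tau(t_1)>cK_\tau(t_2)$ on this range for some $c>1$. Add $\eta$ to $\lambda$ on $[t_1,t_1+\eta]$ and subtract $c\eta$ on $[t_2,t_2+\eta]$. For small $\eta$ the profile stays feasible. The function $J$ increases on $[0,t_1]$, stays above $W$ on $[t_1,t_2+\eta]$, and is unchanged afterwards. We obtain a maximizer with a smaller integral, a contradiction.

Hence $K_\tau(t_1)\le K_\tau(t_2)$ for some $\tau\le t_1$. By (4), (11), and $z-p(z)\le z^2/2$,
$$d\log K_\tau=\Big(\lambda-\frac{p(\lambda u)}u\Big)dt-u\,d\lambda\le u\Big(\frac{\lambda^2}2dt-d\lambda\Big).$$
Integrating, and using $u(t_1)/u(t_2)\le(1-t_1)/(1-t_2)$, we find
$$\lambda(t_2)-\lambda(t_1)\le\frac{1-t_1}{1-t_2}\cdot\frac{\lambda(t_2)^2}2\,(t_2-t_1).$$
This proves the growth bound.

Finally, at an interior minimizer $b$ we have $J'(b-)\le0\le J'(b+)$. By (11), $p(\lambda(b-))\ge D(b,1)\ge p(\lambda(b+))$. Since $\lambda$ is nondecreasing, it is continuous at $b$. ∎

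**Theorem 3.** *Let $a\in\{0,1\}$. Every sequence of schedules with budget $B$ and $r_i\ge am/k$ satisfies*
$$\limsup\rho_\gamma(\mathbf r)\le1-e^{-\gamma W_a(B)}.$$
*If $a=1$ and $B\ge1$, or if $a=0$ and $0<B\le3/2$, this bound is attained in the limit. The attaining schedules are generated by a continuous nondecreasing profile that does not depend on $\gamma$.*

*Proof.* The bound follows from Theorem 1, with (6) absorbing the $o(1)$ excess in the budget.

Let $\lambda$ be the profile of Lemma 3. It is nondecreasing, so its schedules use at most $Bm+k$ samples. If $\lambda(0)\ge1$, then $\tilde J=J$, and Lemma 2 and Proposition 1 give the result. This covers the case $a=1$.

Suppose instead that $a=0$, $B\le3/2$, and $\lambda(0)<1$. We claim that $J$ has no minimizer in $(0,1)$. Any such minimizer $b$ satisfies
$$p(\lambda(b))=D(b,1)\ge e^{-0.3B}\ge e^{-0.45}>p(1).$$
Hence $\lambda(b)>1$ and $\kappa(b,1)=1$. Choose $t_1$ with $\lambda(t_1)=1$. All interior minimizers exceed $t_1$, so we may take $b$ to be the first. Now $h(t_1)\ge0.458-0.45>0$, and $h$ is nondecreasing on $[t_1,b]$ by Lemma 3. Then (15) gives $\kappa(b,1)>1$, a contradiction.

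Therefore $\dot\lambda\le\lambda^2/2$ on all of $(0,1)$. If $\lambda(0)=0$, this would force $\lambda\equiv0$, which is not optimal. So the second case of Theorem 2 applies. ∎

### B. An Explicit Solution

Let $q(z)=e^z-1-z$. For $\zeta>0$, define
$$B(\zeta)=\int_{\log(1+\zeta)}^{\zeta}\frac{ze^z}{q(z)}\,dz,\qquad U(\zeta)=\frac{\zeta-\log(1+\zeta)}{q(\zeta)}.\tag{18}$$

**Corollary 3.1.** *For every $\zeta>0$, all sequences of schedules with budget $B(\zeta)$ satisfy $\limsup\rho_\gamma(\mathbf r)\le1-U(\zeta)^\gamma$. For $\zeta\le1$, the bound is attained by the profile*
$$\lambda_\zeta(t)=\frac{q(\zeta)\,z(t)}{q(z(t))},\qquad z(t)=\log\big(e^\zeta-q(\zeta)t\big).$$

*Proof.* Put $H=q(\zeta)$ and $\bar u(t)=q(z(t))/H$. Since $\dot z=-He^{-z}$, the function $\bar u$ solves (4) for $\lambda_\zeta$ with $\tau=0$. Moreover, $\bar u(1)=U(\zeta)$ and $\int_0^1\lambda_\zeta=B(\zeta)$.

For $x\in(0,1]$, let $z_x>0$ solve $q(z_x)=Hx$. The tangent to the concave function $p$ at $z_x$ gives
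$$p(\lambda x)\le xe^{-z_x}(H+\lambda),$$
with equality when $\lambda x=z_x$. Integrating along $u_0$ for an arbitrary profile $\lambda$ yields
$$\int_{u_0(1)}^1\frac{e^{z_x}}x\,dx\le H+\int_0^1\lambda,$$
with equality for $\lambda_\zeta$. Thus $\int\lambda\le B(\zeta)$ implies $u_0(1)\ge U(\zeta)$, and $W(\lambda)\le J(0)\le-\log U(\zeta)$. Theorem 3 gives the bound.

Finally, $\lambda_\zeta(0)=\zeta$ and $\dot\lambda_\zeta=(z-p(z))/\bar u^2\in[0,\lambda_\zeta^2/2]$. For $\zeta\le1$, the second case of Theorem 2 gives equality. ∎

The values $\zeta\le1$ cover all budgets up to $B(1)\approx1.257$. At that budget and $\gamma=1$, the optimal factor is $0.573$, while a fixed sample size gives $0.571$. An increasing schedule matters much more when the goal is to match Greedy.

### C. The Budget Needed to Match Greedy

**Corollary 3.2.** *Every sequence of schedules with budget $1.56$ has $\limsup\rho_\gamma(\mathbf r)<1-e^{-\gamma}$. Some sequence with budget $\log2+7/6<1.86$ has $\rho_\gamma(\mathbf r)\to1-e^{-\gamma}$.*

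*Proof.* Evaluating (18) gives $B(1.195)\approx1.565$ and $U(1.195)\approx0.3688>1/e$. The first claim follows from Corollary 3.1.

For the second, let $L(s)=\log(2/s)+s/3$ and $\lambda(t)=L(1-t)$. This profile exceeds $1$ and has integral $\log2+7/6$. By Theorem 3 with $a=1$, it suffices to show that $W(\lambda)=1$.

Fix $\tau<1$, and put $\alpha=1-\tau$ and $\beta=(1-e^{-\alpha})/\alpha$. We use three estimates.

1. By Jensen's inequality, $1-\beta=\alpha\int_0^1(1-x)e^{-\alpha x}dx\ge\frac\alpha2e^{-\alpha/3}$. That is, $p(L(\alpha))\ge\beta$.
2. With $y=1-s$, we have $L(s)\ge1+\frac{2y}3+\frac{y^2}2\ge2(1-s/3)^2$. This says $LL''\ge2(L')^2$, so $1/L$ is concave on $(0,1]$.
3. Convexity of $\beta$ in $\alpha$ gives $\beta\le1-\alpha/e$, and $\alpha\log\frac1\alpha\le1-\alpha$ gives $\alpha L(\alpha)\le1+0.03\alpha$. Hence $\alpha\beta L(\alpha)\le1-\alpha/3$, that is, $-L'(\alpha)\ge\beta L(\alpha)$.

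By the last two estimates, the tangent to $1/L$ at $\alpha$ gives $L(s)\big(1-\beta(\alpha-s)\big)\ge L(\alpha)$ for $s\le\alpha$. The line $x(t)=1-\beta(t-\tau)$ therefore satisfies $p(\lambda x)\ge\beta=-\dot x$. Lemma 4 yields $u_\tau(1)\le x(1)=e^{-\alpha}$, so $J(\tau)\ge1$. ∎

## VI. Conclusion

We showed that a one-parameter family of instances determines the limiting worst-case performance of greedy selection with random sampling for a broad class of schedules. This gave the exact factor of Stochastic-Greedy, that of PSG for $\epsilon\le1/e$, and the optimal tradeoff in the ranges of Theorem 3.

Several questions remain. For budgets between $3/2$ and $1.86$, we proved optimality only among schedules with $r_i\ge m/k$. The least budget that matches Greedy is enclosed but not evaluated. For $c>1$, the multiplicative condition of [1] defines a smaller class than $\mathcal F_{1/c}$, on which the exact factors may be larger. Finally, our lower bounds do not cover sample sizes that adapt to the observed gains.

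## Appendix A: A Comparison Lemma

**Lemma 4.** *Let $u$ and $\bar v$ be absolutely continuous on $[\tau,1]$ with $u(\tau)=\bar v(\tau)$. Let $|v-\bar v|\le\delta$, and let $\xi\ge0$ be integrable. If $\dot{\bar v}\le\dot u+\xi$ almost everywhere on $\{v\ge u\}$, then $v\le u+2\delta+\int\xi$. Symmetrically, if $\dot{\bar v}\ge\dot u-\xi$ almost everywhere on $\{v\le u\}$, then $v\ge u-2\delta-\int\xi$.*

*Proof.* The function $w=\bar v-u$ starts at $0$ and satisfies $\dot w\le\xi$ wherever $w>\delta$. Hence $w\le\delta+\int\xi$. The second statement follows by changing signs. ∎

## Appendix B: Elementary Inequalities

**Lemma 5.** *For $z>0$:*

1. *$p(z)(e^z-1)\ge z^2$, and $1/p(z)-1/z$ is nondecreasing;*
2. *$\psi(z)=p(z)/z-e^{-z}<0.3$;*
3. *$\log(z/p(z))\ge0.458z$ if $z\le1$.*

*Proof.* We have $p(z)(e^z-1)=4\sinh^2(z/2)\ge z^2$, and the derivative of $1/p(z)-1/z$ is $z^{-2}-1/(p(z)(e^z-1))$.

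The function $\psi$ is positive and vanishes at $0$ and at $\infty$. At its maximum, $e^z=1+z+z^2$ and $\psi(z)=ze^{-z}$. The ratio $(e^z-1-z)/z^2$ is increasing and is below $1$ at $z=1.79$. So the maximizer exceeds $1.79$, and $\psi\le1.79e^{-1.79}<0.3$.

Finally, $\log(z/p(z))=-\log\int_0^1e^{-zx}dx$ is concave, vanishes at $0$, and exceeds $0.458$ at $1$. ∎

## References

[1] A. Hashemi, H. Vikalo, and G. de Veciana, "Performance-complexity tradeoffs in greedy weak submodular maximization with random sampling," arXiv:1907.09064.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[3] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[4] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," in *Proc. AAAI*, 2015.

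[5] N. Buchbinder, M. Feldman, and R. Schwartz, "Comparing apples and oranges: Query tradeoff in submodular maximization," in *Proc. SODA*, 2015.

[6] R. Khanna, E. Elenberg, A. G. Dimakis, S. Negahban, and J. Ghosh, "Scalable greedy feature selection via weak submodularity," in *Proc. AISTATS*, 2017.

[7] A. Hassidim and Y. Singer, "Robust guarantees of stochastic greedy algorithms," in *Proc. ICML*, 2017.

[8] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *Proc. ICML*, 2019.

[9] B. Peng and A. Rubinstein, "A near linear query lower bound for submodular maximization," in *Proc. ICML*, 2025.

[10] X. Chen, J. M. Klusowski, Y. S. Tan, and C. Yu, "Understanding randomization in greedy model search," arXiv:2506.15643.

[11] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

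[12] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek, "Guarantees for greedy maximization of non-submodular functions with applications," in *Proc. ICML*, 2017.

[13] N. C. Wormald, "Differential equations for random processes and random graphs," *Annals of Applied Probability*, vol. 5, 1995.
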